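# Manifold Recovery in Products of Many Euclidean and Directional Spaces: Sharp Rates under Unknown Noise with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ridges serve as substitutes for a hidden manifold, but noise displaces them from it. We determine how accurately the manifold itself can be recovered from $n$ observations in a product of $m$ Euclidean or spherical factors. Each factor carries noise of constant size, whose law is unknown and may vary along the manifold. The noise in each factor may also depend on that in a bounded number of other factors, in an unknown pattern. For $d$-dimensional manifolds of smoothness $\beta\ge2$, the minimax Hausdorff risk has the exact order
$$n^{-\frac{\beta}{2\beta+d}}+\big[m\log(e+nm^{-\beta-d/2})\big]^{-\beta/2}+m^{-\beta}$$
for all $n\ge1$ and $m\ge 2d+1$. The lower bound already holds for a known, independent noise. The upper bound is attained by a subspace constrained mean shift algorithm with signed weights, which runs in polynomial time when the dependence pattern is known.

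*Keywords:* Manifold estimation, Mean shift, Directional data, Blind deconvolution, Dependency graph.

## 1 Introduction

Many data sets record a long list of angles, directions and lengths that are driven by a few degrees of freedom. Protein conformations and skeletal descriptions of anatomical shapes are two examples. Such data lie near a low-dimensional manifold in a product of spheres and Euclidean spaces, and the scientific interest lies in that manifold.

Zhang and Chen (2021) developed the subspace constrained mean shift (SCMS) algorithm on these product spaces. Their theory concerns the ridge of the observed density, while their simulations score the output by its distance to a hidden curve or surface. They also propose products with infinitely many factors as a subject for further study. The distinction between ridge and manifold matters, since the distance between them does not shrink with the sample size. Removing it is a deconvolution problem, and in fixed dimension the best rate is logarithmic even for known Gaussian noise (Genovese et al., 2012).

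We show that a large number of factors changes this picture. One group of factors can be used to correct the errors of another. This requires no knowledge of the noise law, and no knowledge of which factors have dependent errors.

**Main Results.**

- We find the minimax Hausdorff risk up to constants, jointly in $n$ and $m$. Once $m\ge n^{2/(2\beta+d)}$, it is the regression rate $n^{-\beta/(2\beta+d)}$, although the noise can be as large as the manifold; see Theorem 1.
- The law of the data determines the manifold to within exactly the order $m^{-\beta}$. In comparison, the ridge can be off by order $m^{-1}$ however smooth the manifold is; see Corollary 2 and Section 2.2.
- We construct an SCMS algorithm with signed weights that attains the rate; see Section 4.

**Related Work.** For Gaussian noise of small standard deviation $\sigma$, a portion of the ridge lies within $O(\sigma^2\log(1/\sigma))$ of the manifold (Genovese et al., 2014). Li and Yao (2026) and Qiao and Yao (2026) obtain errors of order $\sigma^2$ and identify the leading curvature term. The latter paper also discusses work that cancels this term. In our normalization, $\sigma^2$ corresponds to $1/m$. Fefferman et al. (2023) allow large isotropic Gaussian noise in high dimension, under an exposedness condition and with a sample size exponential in $(\sigma/\text{error})^2$. Local polynomials exploit higher smoothness when the noise is small and normal to the manifold (Aamari and Levrard, 2019) or uniform on a tube (Aizenbud and Sober, 2021).

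Unknown additive noise with independent components is treated by Gassiat et al. (2022) and Capitao-Miniconi et al. (2023), with logarithmic rates in fixed dimension. Our model with independent factors is the nonlinear factor model of Feng (2023), who also splits the coordinates into groups. His target is the individual signals, which cannot in general be located more accurately than $m^{-1/2}$. For binary factors and $d=1$, asymptotic identifiability goes back to Douglas (2001). The scales $m^{-1}$ and $(m\log n)^{-1/2}$ appear in the estimation of binomial mixing distributions (Tian et al., 2017; Vinayak et al., 2019).

Our construction borrows several ideas:

- projected mean shift steps (Ozertem and Erdogmus, 2011);
- repeated measurements as instruments (Hausman et al., 1991);
- deconvolution kernels in local polynomial regression (Delaigle et al., 2009);
- neighborhood smoothing, which we use for initialization (Zhang et al., 2017);
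- selection by pairwise comparison (Goldenshluger and Lepski, 2011).

### 1.1 Setup and Notation

Let $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_m$, where $\mathcal S_j$ is either $\mathbb R^{D_j}$ or, with $D_j\ge2$, its unit sphere. On the ambient space we use
$$\langle u,v\rangle=\frac1m\sum_{j=1}^m u_j\cdot v_j,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_\infty=\max_j|u_j|.$$
Balls $B(x,r)$, Hausdorff measure and the Hausdorff distance $\mathrm{Haus}$ refer to $\|\cdot\|$.

Fix integers $d\ge1$ and $\Delta\ge0$ and reals $\beta\ge2$ and $\Lambda\ge\max_jD_j$. Put $\ell=\lceil\beta\rceil-1$. The $C^\beta$ norm bounds the derivatives of orders $0,\dots,\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $(d,\beta,\Delta,\Lambda)$, unless a subscript indicates more. To *clip* a number or vector at $R$ is to project it onto the centered ball of radius $R$.

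## 2 Background

### 2.1 The Hidden Manifold Model on $\mathcal S$

Let $(X_i,Z_i)$, $i\le n$, be independent copies of a pair $(X,Z)$ with $X\in\mathcal M\subset\mathcal S$ and $Z\in\mathcal S$. Only the $Z_i$ are observed. The index $i$ will denote observations and $j$ factors.

- **(A1)** The set $\mathcal M$ is compact. Each $x\in\mathcal M$ has a chart $\Psi$, from the unit ball of $\mathbb R^d$ into $\mathcal M$, with $\Psi(0)=x$ and with image containing $\mathcal M\cap B(x,1/\Lambda)$. It satisfies $\|\Psi(t)-\Psi(t')\|\ge|t-t'|/\Lambda$ and $\max_j\|\Psi_j\|_{C^\beta}\le\Lambda$.
- **(A2)** The law $\mu$ of $X$ has a density between $1/\Lambda$ and $\Lambda$ with respect to $d$-dimensional Hausdorff measure on $\mathcal M$.
- **(A3)** Given $X=x$, the factor $Z_j$ has mean $\rho_j(x)x_j$, and $\varepsilon_j=Z_j-\rho_j(x)x_j$ satisfies $\mathbb E[\exp(|\varepsilon_j|^2/\Lambda^2)\mid x]\le2$. On Euclidean factors $\rho_j=1$. On spheres $1/\Lambda\le\rho_j\le1$, and $\|\rho_j\circ\Psi\|_{C^\beta}\le\Lambda$ in the charts of (A1).
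- **(A4)** There is a graph $G_0$ on $\{1,\dots,m\}$, of maximum degree at most $\Delta$, with the following property. If $I,J$ are disjoint and no edge joins them, then $(Z_j)_{j\in I}$ and $(Z_j)_{j\in J}$ are independent given $X=x$, for every $x$.

Let $\mathcal P$ be the class of these models. The manifold, its density, the functions $\rho_j$, the noise laws and the graph $G_0$ are all unknown.

Condition (A1) makes each factor a smooth function of the latent position, although no single factor need determine that position. Condition (A3) covers Gaussian and von Mises–Fisher noise, as well as skewed and discrete noise. Apart from its mean, the noise law may depend on $x$ in any measurable way.

### 2.2 The Accuracy of Density Ridges

Take $\mathcal S_j=\mathbb R^2$ and $e(t)=(\cos t,\sin t)$, and let $\mathcal M_r$ be the circle $\{(re(t),\dots,re(t))\}$. Let $Z_j=e(t)+\xi_j$, with $t$ uniform and the $\xi_j$ independent standard Gaussians. The density of $Z$ is proportional to $e^{-m\|z\|^2/2}I_0(m|\bar z|)$, where $\bar z$ is the average of the factors and $I_\nu$ is a modified Bessel function. For large $m$ it peaks along $\mathcal M_r$, where
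$$r=I_1(mr)/I_0(mr)=1-\tfrac1{2m}+O(m^{-2}).$$
The ridge therefore misses $\mathcal M_1$ by order $1/m$.

Some condition like (A4) is needed to do better. Replace $e(t)$ by $e(t+\zeta)$, where $\zeta=\pm m^{-1/2}$ has a fair random sign shared by all factors. The law of $Z$ is unchanged, but its mean given $t$ now traces $\mathcal M_{\cos(m^{-1/2})}$. The new noise has correlations at most $1/m$ between factors, and its covariance has spectrum in $[1,2]$. Under weak correlation alone, no estimator can have worst-case risk $o(1/m)$.

## 3 Minimax Manifold Recovery on $\mathcal S$

Define
$$\lambda=\log\big(e+nm^{-\beta-d/2}\big),\qquad h_{n,m}=\max\Big\{n^{-\frac1{2\beta+d}},\ \frac1{\sqrt{m\lambda}},\ \frac1m\Big\}.$$

**Theorem 1.** *There is $\Lambda_0(d,\beta)$ such that, for $\Lambda\ge\Lambda_0$, all $n\ge1$, all $m\ge2d+1$ and every choice of the factors,*
$$c\,h_{n,m}^\beta\le\inf_{\widehat{\mathcal M}}\sup_{\mathcal P}\mathbb E\,\mathrm{Haus}(\widehat{\mathcal M},\mathcal M)\le C\,h_{n,m}^\beta,$$
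*where the estimators may be randomized. The lower bound holds for one known noise law with independent factors. If $G_0$ is known, the upper bound is attained with a number of arithmetic operations polynomial in $n$ and $m$.*

The theorem has three regimes.

| Sample size | Order of the risk |
|---|---|
| $n\le m^{\beta+d/2}$ | $n^{-\beta/(2\beta+d)}$ |
| $m^{\beta+d/2}\le n\le e^m$ | $(m\lambda)^{-\beta/2}$ |
| $n\ge e^m$ | $m^{-\beta}$ |

**Corollary 2.** *Under the conditions of Theorem 1, if two models in $\mathcal P$ give the same law of $Z$, then their manifolds are within Hausdorff distance $Cm^{-\beta}$. Their noise laws and graphs may differ. There is such a pair at distance at least $cm^{-\beta}$.*

The first claim follows by letting $n\to\infty$ in Theorem 1. The pair is constructed in Appendix D.

## 4 Signed SCMS Algorithm on $\mathcal S$

### 4.1 Pitfall and Solution

**Pitfall.** A local average with nonnegative weights is displaced by curvature. Local polynomial weights would remove this bias, but they require coordinates on $\mathcal M$. These coordinates are observed with errors of order $m^{-1/2}$ and of unknown law. Their powers are therefore biased, and an ordinary kernel cannot localize below that scale.

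**Solution.** A function that is affine in each of several independent factors has the same mean as if the noise were absent. We use this fact twice.

First, we replace each monomial by a product of coordinates computed from different groups of factors. The groups define slightly different charts. However, every nonconstant product contains a coordinate from the first group, so all these products vanish at a common point of $\mathcal M$. The intercept of the regression estimates that point.

Second, we replace the kernel value $K(\sum_jy_j)=[\prod_je^{y_j\cdot\nabla}K](0)$ by $[\prod_j(1+y_j\cdot\nabla)K](0)$. This performs deconvolution without reference to the noise law, and it remains accurate down to bandwidths of order $1/m$.

Finally, any graph containing $G_0$ is also a valid dependency graph. This lets us compare two candidate graphs through their union, without ever identifying $G_0$.

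### 4.2 Derivation of the Algorithm

It suffices to treat Euclidean factors. The map $x\mapsto(\rho_j(x)x_j)_j$ is bi-Lipschitz on $\mathcal M$, and its image satisfies (A1–2) with a larger $\Lambda$. We estimate that image and then normalize the spherical factors, sending $0$ to any unit vector. This costs a constant factor, because $\big|y/|y|-x_j\big|\le2\Lambda|y-\rho_jx_j|$. From now on $Z=X+\varepsilon$. Every point that the algorithm outputs is clipped factorwise at $\Lambda$, which cannot increase its distance to any point of $\mathcal M$.

The tuning constants $C_0,C_1,C_2,r_0,\eta,\bar h,\gamma,c_3,C_3$ depend only on $(d,\beta,\Delta,\Lambda)$ and are chosen in that order in the proofs. Set
$$h_*=C_3h_{n,m},\qquad k=\lfloor\min\{c_3m,\ h_*^{-2}\}\rfloor .$$
If $h_*$ exceeds a small constant, we output the origin.

Let $K$ be the square of the Fourier transform of a nonzero, nonnegative, even, smooth function supported in $\{\xi\in\mathbb R^d:|\xi|\le\frac12\}$. Then $K\ge0$, and $K>0$ on the closed unit ball. For multi-indices $|\alpha|\le\ell$,
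$$K_\alpha(u):=u^\alpha K(u)=\int e^{\mathrm i\xi\cdot u}\varphi_\alpha(\xi)\,d\xi,$$
with $\varphi_\alpha$ smooth and supported in the unit ball. The derivatives of $K$ at $0$ do not depend on the data and are regarded as given.

**Step 1: Groups.** Draw $Q=\ell+4\Delta+4$ disjoint groups of $k$ factors uniformly at random. Call them $F_1,\dots,F_\ell$ and $V_r,I_r$ for $r\le2\Delta+2$, and let $S$ be their union. For $E\subset S$ put
$$\langle u,v\rangle_E=\frac1k\sum_{j\in E}u_j\cdot v_j,\qquad \langle u,v\rangle_*=\langle u,v\rangle+\langle u,v\rangle_S .$$
Write $\mathrm{Haus}_*$ for the Hausdorff distance in $\|\cdot\|_*$. For a graph $G$, let $S_G$ be the set of factors in $S$ that have a $G$-neighbor in $S$. Let $\mathcal G$ be the set of graphs of maximum degree at most $\Delta$ with $|S_G|\le\eta k$.

**Step 2: Initialization.** Among the first $k$ observations, call $i$ and $i'$ neighbors if $|\langle Z_i-Z_{i'},Z_l\rangle_*|\le\gamma$ for all $l\le k$ other than $i,i'$. The initial set $\mathcal A$ consists of the $k$ neighborhood averages.

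**Step 3: One round for a given graph.** The inputs are a set $\mathcal A$, a bandwidth $h$, a fresh batch of $n'$ observations, and a union $G$ of two graphs from $\mathcal G$. Remove $S_G$ from all groups, and put
$$b=h+k^{-1/2},\qquad L=\frac1{kh^2},\qquad B=e^{C_2(1+L)}.$$
Thin $\mathcal A$ to a maximal $3\eta h$-separated subset in $\|\cdot\|_*$, keeping at most $n$ points.

For each $a\in\mathcal A$, choose $a_1,\dots,a_d\in\mathcal A$ so that the $\langle\cdot,\cdot\rangle$-Gram matrix of the vectors $(a_\nu-a)/h$ is closest to the identity. Clip these vectors factorwise at $C_0$ to obtain $w_1,\dots,w_d$. Each group $E$ then supplies coordinates
$$T_E(z)=\big(\langle w_\nu,z-a\rangle_E\big)_{\nu\le d}=h\sum_{j\in E}y_j(z),\qquad y_j(z)=\frac{\big(w_{\nu j}\cdot(z_j-a_j)\big)_{\nu\le d}}{kh}.$$
Let $\widetilde T_E$ be $T_E$ clipped at $C_1$. Let $s$ range over the points of $h^\beta\mathbb Z^d$ with $|s|\le h$. Writing $u^\alpha=u_{\nu_1}\cdots u_{\nu_{|\alpha|}}$ with nondecreasing indices, define the features
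$$U_\alpha(z)=\prod_{l=1}^{|\alpha|}\frac{(\widetilde T_{F_l}(z)-s)_{\nu_l}}h,\qquad U_0=1 .$$
For each pair $(V,I)=(V_r,I_r)$, let the window $\chi(z)$ be the indicator that
$$|T_V(z)|\le C_1b\quad\text{and}\quad\|z-a\|_V\le\|z-a'\|_V\ \text{ for all }a'\in\mathcal A\text{ with }\|a'-a\|\ge r_0 .$$
Define the instruments $g_\alpha=\chi\widetilde H_\alpha$, where $\widetilde H_\alpha$ is obtained by clipping at $B$ the function
$$H_\alpha(z)=\Big[\prod_{j\in I}\big(1+y_j(z)\cdot\nabla\big)K_\alpha\Big](0).$$
Regard $U$ and $g$ as vectors indexed by $|\alpha|\le\ell$, and let $e_0$ be the basis vector for $\alpha=0$. The update is
$$\widehat x^{(r)}(a,s)=\sum_{i=1}^{n'}W_iZ_i,\qquad W_i=e_0^\top\Big[\sum_{i'=1}^{n'}g(Z_{i'})U(Z_{i'})^\top\Big]^{-1}g(Z_i).\tag{1}$$
If the matrix is singular, we return $a$. The weights satisfy $\sum_iW_iU(Z_i)=e_0$. Thus they sum to one and, apart from clipping, they constrain the update to the affine subspace $\{T_{F_1}=s\}$.

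A factor $j$ and its $G$-neighbors number at most $2\Delta+1$, so they all avoid some $V_r\cup I_r$. Take the $j$th factor of $\widehat x(a,s)$ from $\widehat x^{(r)}(a,s)$, for the first such $r$. The output $\mathcal A_G$ is the set of all points $\widehat x(a,s)$.

**Step 4: Selection.** Replace $\mathcal A$ by $\mathcal A_{\widehat G}$, where
$$\widehat G\in\arg\min_{G\in\mathcal G}\ \max_{G'\in\mathcal G}\ \mathrm{Haus}_*(\mathcal A_G,\mathcal A_{G\cup G'}).\tag{2}$$
If $G_0$ is known, take $\widehat G=G_0$ instead.

We run Steps 3–4 for $h=2^Rh_*,\dots,2h_*,h_*$, where $2^Rh_*\in(\bar h/2,\bar h]$, with batch sizes $n'=\lfloor nh_*/(4h)\rfloor$. The last set is $\widehat{\mathcal M}$. The next result is the main part of the analysis.

**Theorem 3.** *Suppose that the groups satisfy the conclusion of Lemma A.1, and that*
$$h_*\le h\le\bar h,\qquad kh_*\ge1/\eta,\qquad n'h^d\ge B^4h_*^{-2\beta},\qquad\mathrm{Haus}_*(\mathcal A,\mathcal M)\le\eta h .$$
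*If $h_*$ is small enough, then with probability at least $1-e^{-k}$ over the batch,*
$$\max_{G'\in\mathcal G}\mathrm{Haus}_*(\mathcal A_{G_0\cup G'},\mathcal M)\le Ch^\beta .$$
*The constant $C$ does not depend on $\eta$ or $\bar h$.*

## 5 Conclusion and Future Work

In a product of many factors, a smooth hidden manifold can be recovered far more accurately than its density ridge represents it. Ignorance of the noise law and of a sparse dependence pattern costs only a constant factor.

Three questions remain open. The search (2) takes exponential time, and we do not know whether this is necessary. The tuning uses $(d,\beta,\Delta,\Lambda)$ and has not been tested numerically, so a practical data-driven version is still needed. Finally, for a fixed small $m$, Theorem 1 only says that the risk is of constant order. Its dependence on a vanishing noise level is a separate problem.

# Supplement

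Appendix A collects preliminary lemmas, and Appendix B proves Theorem 3. Appendices C and D prove the upper and lower bounds of Theorem 1. Unsubscripted constants never depend on $\eta$ or on the tuning constants chosen after it. We always take $\bar h\le\eta$.

## A Preliminary Lemmas

Call a difference of two points of $\mathcal M$ a *secant*. Conditions (A1–2) have three immediate consequences.

- Secants and tangent vectors satisfy $\|u\|_\infty\le C\|u\|$. For short secants use a chart, and for long ones use $\|x\|_\infty\le\Lambda$. Hence $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are comparable on these vectors. We choose $C_0$ to bound $\|\tau\|_\infty$ for all unit tangent vectors $\tau$.
- After a linear change of variables, a chart at $x$ is defined on a ball of radius $c$, and its derivatives $\partial_\nu\Psi(0)$ form any prescribed orthonormal tangent basis. It is bi-Lipschitz, its components are bounded in $C^\beta$, and $\mu$ has a density $f\in[c,C]$ in it.
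- For $x\in\mathcal M$ and $r\le1$, we have $\mu(B(x,r))\ge cr^d$. Thus an $r$-separated subset of $\mathcal M$ has at most $Cr^{-d}$ points.

**Lemma A.1.** *If $c_3$ is small enough in terms of $\eta$, the following holds with probability at least $1-C_\eta e^{-c_\eta k}$. We have $G_0\in\mathcal G$. Moreover, for every $E$ obtained by removing at most $2\eta k$ factors from a group, and every secant or tangent vector $u$,*
$$\big|\|u\|_E^2-\|u\|^2\big|\le C\eta\|u\|^2 .$$

*Proof.* We cover the normalized secants, as in Baraniuk and Wakin (2009). Those of length at least $\eta$ are approximated using an $\eta^2$-net of $\mathcal M$. By Taylor's formula, each shorter one, after normalization, is within $C\eta$ in $\|\cdot\|_\infty$ of a unit tangent vector at a net point. So the normalized secants have a $C\eta$-net in $\|\cdot\|_\infty$ of size $C_\eta$.

Apply Hoeffding's inequality for sampling without replacement to the bounded numbers $|u_j|^2$, for each $u$ in this net. This gives the claim for full groups. Removing $2\eta k$ factors changes $\|u\|_E^2$ by at most $2\eta\|u\|_\infty^2$. Tangent vectors follow by taking limits.

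Now draw the factors of $S$ one at a time. Each draw is a $G_0$-neighbor of an earlier one with conditional probability at most $\Delta Qk/(m-Qk)\le\eta/(4Q)$. By Chernoff's bound, at most $\eta k/2$ draws have this property, except with probability $e^{-c_\eta k}$. Every member of $S_{G_0}$ is such a draw or a neighbor of one. Applying the same argument with $\eta/(\Delta+1)$ in place of $\eta$ therefore gives $|S_{G_0}|\le\eta k$. ∎

**Lemma A.2.** *Condition on the groups and the latent points, and write $\varepsilon_i=Z_i-X_i$.*

*(a) For fixed $v$ and $y>0$, $\mathbb P(|\langle v,\varepsilon_i\rangle_*|>y\|v\|_*)\le2e^{-cky^2}$. The same holds with $E\subset S$ in place of $*$.*

*(b) For fixed reals $g_i$ and $y\ge1$, we have $\|\sum_ig_i\varepsilon_i\|_*^2\le Cy\sum_ig_i^2$ with probability at least $1-e^{-yk}$.*

*Proof.* Write $\|v\|_*^2=\sum_j\omega_j|v_j|^2$, where $\omega_j\le2/k$ and $\sum_j\omega_j=Q+1$. Color $G_0$ properly with $\Delta+1$ colors. By (A4), the factors of one color are mutually independent.

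In (a), each color contributes a sub-Gaussian sum with variance proxy $C\sum_j\omega_j^2|v_j|^2\le C\|v\|_*^2/k$. The argument for $E$ is identical.

In (b), normalize so that $\sum_ig_i^2=1$. Then $\zeta_j=\sum_ig_i\varepsilon_{ij}$ satisfies $\mathbb Ee^{|\zeta_j|^2/C}\le2$. For the sum over one color, independence and Jensen's inequality give
$$\mathbb E\exp\Big(\frac k{2C}\sum_j\omega_j|\zeta_j|^2\Big)\le\prod_j2^{k\omega_j/2}\le2^{k(Q+1)/2}.$$
Apply Markov's inequality and add over the colors. ∎

**Lemma A.3.** *For small $\gamma$, the initial set satisfies $\mathrm{Haus}_*(\mathcal A,\mathcal M)\le C\sqrt\gamma$ with probability at least $1-C_\gamma e^{-c_\gamma k}$.*

*Proof.* All norms and inner products here are starred. By a net argument and Lemma A.2, the following hold with the stated probability:

- every ball of radius $\gamma^2$ centered on $\mathcal M$ contains at least $\gamma^{-2}$ of the $k$ latent points;
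- $\|\varepsilon_i\|\le C$ for all $i\le k$;
- $|\langle\varepsilon_i,\varepsilon_l\rangle|\le\gamma^2$ and $|\langle\varepsilon_i,X_l\rangle|\le\gamma^2$ for all distinct $i,l\le k$.

If $\|X_i-X_{i'}\|\le\gamma^2$, the statistics in Step 2 are at most $C\gamma^2\le\gamma$. So each $i$ has at least $\gamma^{-2}$ neighbors, and their average noise has squared norm at most $C\gamma^2$.

Conversely, let $i,i'$ be neighbors. Choose $l,l'\notin\{i,i'\}$ with $X_l,X_{l'}$ within $\gamma^2$ of $X_i,X_{i'}$, respectively. Then
$$\|X_i-X_{i'}\|^2\le\langle Z_i-Z_{i'},Z_l-Z_{l'}\rangle+C\gamma^2\le3\gamma .$$
Hence the $i$th average is within $C\sqrt\gamma$ of $X_i$. The $X_i$ are $\gamma^2$-dense in $\mathcal M$, which completes the proof. ∎

## B Proof of Theorem 3

For $a\in\mathcal A$, let $x_a$ be a $\|\cdot\|_*$-nearest point of $\mathcal M$. After thinning, the $x_a$ are $\eta h$-separated. Hence $|\mathcal A|\le C_\eta h^{-d}\le n$, and every point of $\mathcal M$ is within $4\eta h$ of $\mathcal A$.

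Fix $a$, $s$, a pair $(V,I)$, and a removed set $S_G$ with $G=G_0\cup G'$. There are at most $C_\eta h^{-d\beta}2^{Qk}\le e^{Ck}$ such choices, because $k\ge1/h_*$ and $h_*$ is small. The remaining factors of $S$ span no edge of $G_0$, so they are mutually independent given $X$.

Call a quantity *negligible* if it is $O(Bh^{-C}e^{-ck})$. We have $L\le\eta^2k$ and $1/h\le k$. So for small $\eta$, a negligible quantity is smaller than any fixed power of $h_*$ once $h_*$ is small.

### B.1 Coordinates

The points of $\mathcal A$ nearest to the $d$ points at parameter distance $h$ along the axes of an orthonormal chart at $x_a$ give a Gram matrix $\mathrm{Id}+O(\eta)$. The selected $a_\nu$ do at least as well, so they lie within $2h$ of $a$. By Taylor's formula, each $(a_\nu-a)/h$ is within $O(\eta)$ of a tangent vector at $x_a$, in $\|\cdot\|_*$. Gram–Schmidt then gives an orthonormal tangent basis $\tau_\nu$ with $\|w_\nu-\tau_\nu\|_*\le C\eta$. Clipping at $C_0$ preserves this bound.

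Let $\Psi$ be the chart at $x_a$ with $\partial_\nu\Psi(0)=\tau_\nu$, and put $\theta_E=T_E\circ\Psi$. Then $\|\theta_E\|_{C^\beta}\le C$ and $|\theta_E(0)|\le C\eta h$. Lemma A.1 and polarization give $D\theta_E(0)=\mathrm{Id}+O(\eta)$. Therefore
$$|D\theta_E(t)-\mathrm{Id}|\le C(\eta+|t|).\tag{3}$$
For a small constant $t_0$ and $|hu|\le t_0$, it follows that
$$|\theta_E(hu)/h-u|\le\min\{C\eta(1+|u|)^2,\ 1+|u|/2\}.\tag{4}$$
Call the points $\Psi(t)$ with $|t|\le t_0$ *near*, and the rest of $\mathcal M$ *far*. Choose $r_0$ so that far points satisfy $\|x-x_a\|\ge2r_0$.

### B.2 The Window

Let $p(x)=\mathbb E[\chi(Z)\mid x]$. We claim that
$$p(\Psi(t))\ge\tfrac12\ \ (|t|\le h),\qquad p(\Psi(t))\le Ce^{-c|t|^2/b^2}\ \ (|t|\le t_0),\qquad p(x)\le2e^{-ck}\ \ (x\text{ far}).\tag{5}$$
We use Lemma A.2(a) and the identity
$$\|Z-a'\|_V^2-\|Z-a\|_V^2=\|x-a'\|_V^2-\|x-a\|_V^2+2\langle\varepsilon,a-a'\rangle_V .$$

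If $|t|\le h$, then $|\theta_V(t)|\le2h$. The first condition in $\chi$ thus holds with probability at least $3/4$ when $C_1$ is large. By Lemma A.1, the deterministic part of the identity is at least $cr_0^2$ for each relevant $a'$. The second condition therefore fails with probability at most $2|\mathcal A|e^{-ck}\le1/4$.

If $4(C_1+1)b\le|t|\le t_0$, then (4) shows that the first condition requires $|T_V(Z)-\theta_V(t)|\ge|t|/4$. This has probability at most $Ce^{-ck|t|^2}$, and $k\ge b^{-2}$. For smaller $t$ the second bound is trivial.

If $x$ is far, take $a'$ within $4\eta h$ of $x$. Then $\|a'-a\|\ge r_0$, and the deterministic part of the identity is at most $-cr_0^2$. This proves (5).

In particular, for every $q\ge0$,
$$\int p(x)\,(b+\|x-x_a\|)^q\,d\mu(x)\le C_qb^{d+q}.\tag{6}$$

### B.3 The Instruments

We have
$$H_\alpha(z)=\int\prod_{j\in I}\big(1+\mathrm i\xi\cdot y_j(z)\big)\varphi_\alpha(\xi)\,d\xi,\qquad\sum_{j\in I}|y_j(z)|^2\le CL\|z-a\|_I^2 .$$
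Independence gives the exact identity $\mathbb E[H_\alpha(Z)\mid x]=H_\alpha(x)$.

To account for clipping, put $Y=\|Z-a\|_I^2$, so that $|H_\alpha(Z)|\le Ce^{CLY}$. Condition (A3) gives $\mathbb E[e^{kY/(2\Lambda^2)}\mid x]\le(2e^4)^k$. For small $\eta$ we have $CL\le k/(4\Lambda^2)$, and hence
$$\mathbb E\big[e^{CLY}\mathbf 1\{Y>24\Lambda^2\}\mid x\big]\le(2e^4)^ke^{-6k}\le e^{-k}.$$
Choose $C_2$ so large that no clipping occurs when $Y\le24\Lambda^2$, and so that
$$(b/h)^{2\ell+d}=(1+\sqrt L)^{2\ell+d}\le B.\tag{7}$$
Then $\mathbb E[g_\alpha(Z)\mid x]=p(x)H_\alpha(x)+O(e^{-k})$.

Now let $x=\Psi(t)$ be near, with $t=hu$, and write $y_j=y_j(x)$. Then
$$H_\alpha(x)-K_\alpha(\theta_I(t)/h)=\int e^{\mathrm i\xi\cdot\theta_I(t)/h}\,\mathcal R(\xi)\,\varphi_\alpha(\xi)\,d\xi,$$
where
$$\mathcal R(\xi)=\prod_{j\in I}(1+\mathrm i\xi\cdot y_j)e^{-\mathrm i\xi\cdot y_j}-1 .$$
We have $|y_j|\le C/(kh)\le C\eta$. Since $Lb^2\le2/k+2/(kh)^2\le4\eta$, we also have $\sum_j|y_j|^2\le C\eta(1+|t|^2/b^2)$. For complex $|\zeta|\le1$, the power series gives $|(1+\zeta)e^{-\zeta}-1|\le|\zeta|^2$. So on a fixed complex neighborhood of the unit ball,
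$$|\mathcal R(\xi)|\le e^{C\eta(1+|t|^2/b^2)}-1 .$$
The Gaussian decay in (5) dominates this growth, giving $p(x)|\mathcal R(\xi)|\le C\eta$. This is where the bandwidth must be at least a large multiple of $1/m$.

By Cauchy's estimates, the derivatives of $p(x)\mathcal R$ of any fixed order are also $O(\eta)$. Integrate by parts in $\xi$. Then use (4) and the rapid decay of $\nabla K_\alpha$ to replace $\theta_I(t)/h$ by $u$. For every fixed $q$, this yields
$$\mathbb E[g_\alpha(Z)\mid\Psi(hu)]=p(\Psi(hu))K_\alpha(u)+O_q(\eta)(1+|u|)^{-q}+O(e^{-k}).\tag{8}$$

### B.4 The Features

Take $C_1$ large enough that $|T_E|\le C_1-1$ on $\mathcal M$. By Lemma A.2(a), the error $\widetilde T_E(Z)-T_E(x)$ has conditional mean $O(e^{-ck})$ and $q$th absolute moment $O_q(k^{-q/2})$. The groups are independent, so $\mathbb E[U_\alpha(Z)\mid x]-U_\alpha(x)$ is negligible. Moreover,
$$|U_\alpha|\le Ch^{-|\alpha|},\qquad\mathbb E[U_\alpha(Z)^2\mid x]\le C\big((b+\|x-x_a\|)/h\big)^{2\ell}.\tag{9}$$
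At near points, (4) gives
$$U_\alpha(\Psi(hu))=(u-s/h)^\alpha+O(\eta)(1+|u|)^{\ell+1}.\tag{10}$$

By (3) and (4), the map $t\mapsto s+t-\theta_{F_1}(t)$ is a contraction of $\{|t|\le2h\}$ into itself. Let $t_s$ be its fixed point, so that $\theta_{F_1}(t_s)=s$.

**Lemma B.1.** *There are vectors $\mathbf c_\alpha$ with $\|\mathbf c_\alpha\|_\infty\le C$ and $\mathbf c_0=\Psi(t_s)$ such that, for all $x\in\mathcal M$,*
$$\Big\|x-\sum_\alpha\mathbf c_\alpha h^{|\alpha|}U_\alpha(x)\Big\|_\infty\le C(h+\|x-x_a\|)^\beta .$$

*Proof.* The functions $P_\alpha=h^{|\alpha|}U_\alpha\circ\Psi=\prod_{l\le|\alpha|}(\theta_{F_l}-s)_{\nu_l}$ are bounded in $C^\beta$. Consider the square matrix of their Taylor coefficients at $t_s$ up to order $\ell$. Its entries are fixed polynomials in the bounded Taylor coefficients of the maps $\theta_{F_l}-s$.

If these maps had value $0$ and derivative $\mathrm{Id}$ at $t_s$, then $P_\alpha$ would be $(t-t_s)^\alpha$ plus terms of higher degree. The matrix would be unitriangular with bounded entries, and so would have a bounded inverse. The actual values and derivatives differ from these by $O(\eta)$. The actual matrix therefore also has a bounded inverse.

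Choose the $\mathbf c_\alpha$, factor by factor, so that $\Psi-\sum_\alpha\mathbf c_\alpha P_\alpha$ has zero Taylor polynomial of order $\ell$ at $t_s$. Taylor's theorem gives the bound at near points, and boundedness gives it at far points. Every $P_\alpha$ with $\alpha\ne0$ contains a coordinate of $\theta_{F_1}-s$ and so vanishes at $t_s$. Hence $\mathbf c_0=\Psi(t_s)$. ∎

### B.5 The Error of One Update

Put $N=n'h^d$ and
$$\widehat\Gamma=\frac1N\sum_ig(Z_i)U(Z_i)^\top,\qquad \mathbf r_i=X_i-\sum_\alpha\mathbf c_\alpha h^{|\alpha|}U_\alpha(Z_i).$$
Whenever $\widehat\Gamma$ is invertible, (1) gives
$$\widehat x^{(r)}(a,s)-\Psi(t_s)=\sum_\alpha(\widehat\Gamma^{-1})_{0\alpha}\,\frac1N\sum_ig_\alpha(Z_i)(\mathbf r_i+\varepsilon_i).\tag{11}$$

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). It states that if the $\zeta_i$ are i.i.d. with $\|\zeta_i\|\le A$ and $\mathbb E\|\zeta_i\|^2\le v$, then
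$$\Big\|\sum_{i\le n'}(\zeta_i-\mathbb E\zeta_i)\Big\|\le C\big(\sqrt{n'vy}+Ay\big)$$
with probability at least $1-2e^{-y}$. We take $y$ to be a large constant multiple of $k$, and use the same confidence level in Lemma A.2(b). The bounds below then hold simultaneously for all $e^{Ck}$ choices, with probability at least $1-e^{-k}$. Recall that $k\le h_*^{-2}$ and $N\ge B^4h_*^{-2\beta}$.

*The matrix.* The vectors $g(Z)$ and $U(Z)$ are independent given $X$, and far points contribute negligibly by (5). From (8) and (10),
$$\mathbb E\widehat\Gamma_{\alpha\alpha'}=\int_{|hu|\le t_0}p(\Psi(hu))f(hu)K(u)\,u^\alpha(u-s/h)^{\alpha'}du+O(\eta).$$
The main term is a Gram matrix of monomials times a unitriangular matrix with bounded entries. The weight in the Gram matrix is nonnegative, and it is at least $c$ on the unit ball by (5). Thus $\mathbb E\widehat\Gamma$ has a bounded inverse when $\eta$ is small.

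By (6), (7) and (9), each $g_\alpha U_{\alpha'}$ is bounded by $CBh^{-\ell}$ and has second moment at most $CB^3h^d$. Hence
$$|\widehat\Gamma-\mathbb E\widehat\Gamma|\le C\sqrt{B^3k/N}+CBh^{-\ell}k/N\le Ch_*^{\beta-1}+Ch_*^{2\beta-\ell-2}.$$
Both exponents are positive, so $|\widehat\Gamma^{-1}|\le C$ when $h_*$ is small.

*The residuals.* Given $X_i$, the vector $\mathbf r_i$ is independent of $g(Z_i)$. Its conditional mean differs negligibly from the remainder in Lemma B.1. With (8), this gives
$$h^{-d}\big\|\mathbb E[g_\alpha(Z_i)\mathbf r_i]\big\|_*\le Ch^\beta .$$
Also $\|\mathbf r_i\|_*\le C$ and $\mathbb E[\|\mathbf r_i\|_*^2\mid x]\le C(h+\|x-x_a\|)^{2\beta}+C/k$. By (6) and (7), the second moment of $g_\alpha(Z_i)\mathbf r_i$ is at most $CB^3h^d(h^{2\beta}+1/k)$. Therefore
$$\Big\|\frac1N\sum_ig_\alpha(Z_i)\mathbf r_i\Big\|_*\le Ch^\beta+C\sqrt{\frac{B^3(kh^{2\beta}+1)}N}+\frac{CBk}N\le Ch^\beta,$$
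where the last inequality uses $\beta\ge2$.

*The noise.* Let $J_r$ be the set of factors that neither belong to $V\cup I$ nor have a $G_0$-neighbor there. Let $\Pi_r$ set all factors outside $J_r$ to zero. By (A4), given the latent points, the vectors $\Pi_r\varepsilon_i$ are independent of all the $g(Z_i)$. We may thus apply Lemma A.2(b) with the coefficients $g_\alpha(Z_i)$.

By (6), (7) and Bernstein's inequality, $\sum_i\chi(Z_i)\le C(n'b^d+k)\le CBN$. Hence
$$\Big\|\frac1N\sum_ig_\alpha(Z_i)\Pi_r\varepsilon_i\Big\|_*\le C\sqrt{B^3/N}\le Ch^\beta .$$

Inserting the three bounds into (11) gives
$$\big\|\Pi_r\big(\widehat x^{(r)}(a,s)-\Psi(t_s)\big)\big\|_*\le Ch^\beta.\tag{12}$$

### B.6 Conclusion of the Proof

The point $\Psi(t_s)$ does not depend on $r$. Since $G\supset G_0$, the algorithm takes factor $j$ from $\widehat x^{(r)}$ only if $j\in J_r$. Adding the squares of (12) over $r$ gives $\|\widehat x(a,s)-\Psi(t_s)\|_*\le Ch^\beta$. So every output point is within $Ch^\beta$ of $\mathcal M$.

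Conversely, let $x\in\mathcal M$ and take $a$ within $4\eta h$ of it. Then $x=\Psi(t)$ with $|t|\le C\eta h$, so $|\theta_{F_1}(t)|\le h/2$. Some admissible grid point $s$ lies within $Ch^\beta$ of $\theta_{F_1}(t)$. By (3), $|t_s-t|\le Ch^\beta$, and hence $\|\widehat x(a,s)-x\|_*\le Ch^\beta$. ∎

## C Proof of the Upper Bound in Theorem 1

The loss of our estimator is bounded, so we may assume that $h_*$ is below any fixed constant. With $C$ from Theorem 3, choose $\bar h$ so that $3C\bar h^{\beta-1}\le\eta/2$. Choose $\gamma$ so that Lemma A.3 gives an initial error of at most $\eta\bar h/2$. Choose $c_3$ as in Lemma A.1.

We check the numerical conditions of Theorem 3 for large $C_3$. First,
$$kh_*\ge\tfrac12\min\{c_3C_3,\ 1/h_*\}\ge1/\eta .$$
In every round,
$$L\le\frac1{kh_*^2}\le2+\frac{2\lambda}{c_3C_3^2},$$
so $B^4\le Ce^{\lambda/2}$. On the other hand,
$$nh_{n,m}^{2\beta+d}\ge\max\{1,\ (e^\lambda-e)\lambda^{-\beta-d/2}\}\ge ce^{\lambda/2}.$$
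Since $d\ge1$, we have $n'h^d\ge nh_*^d/8$. Therefore
$$n'h^dh_*^{2\beta}\ge cC_3^{2\beta+d}e^{\lambda/2}\ge B^4 .$$
The initialization uses $k\le n/2$ observations, and the batches together use at most $n/2$.

Suppose that a round starts with error at most $\eta h$ and that the conclusion of Theorem 3 holds. The criterion in (2) is then at most $2Ch^\beta$ at $G_0$, and so also at $\widehat G$. Consequently,
$$\mathrm{Haus}_*(\mathcal A_{\widehat G},\mathcal M)\le\mathrm{Haus}_*(\mathcal A_{\widehat G},\mathcal A_{\widehat G\cup G_0})+\mathrm{Haus}_*(\mathcal A_{\widehat G\cup G_0},\mathcal M)\le3Ch^\beta\le\eta h/2 .$$
This is the hypothesis needed for the next round, which uses independent data. By induction, the final error is at most $3Ch_*^\beta$.

There are $O(\log(1/h_*))$ rounds, and $k\ge1/h_*$. The total failure probability is therefore exponentially small in $1/h_*$, which proves the risk bound.

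If $G_0$ is known, the search (2) is omitted. The numbers of anchors, candidate frames and grid points are polynomial in $n$. Expanding the operator that defines $H_\alpha$ takes $O(k^{d+1})$ operations. The total cost is thus polynomial in $n$ and $m$. ∎

## D Proof of the Lower Bound in Theorem 1

### D.1 A Family of Tori

Integrals over angles are taken with respect to uniform probability measure. Put $\iota_j(y)=(\cos y,\sin y,0,\dots)$ on spherical factors and $\iota_j(y)=(\sin y,0,\dots)$ on Euclidean factors. Given angles $y_j$, set $X_j=\iota_j(y_j)$ and draw independent angles $\Theta_j$ with densities
$$\pi(\vartheta\mid y_j)=1+\tfrac12\cos(\vartheta-y_j).$$
Let $Z_j=\iota_j(\Theta_j)$ on spheres, where $\rho_j=1/4$, and $Z_j=4\iota_j(\Theta_j)$ otherwise. In both cases the law of $Z_j$ is a fixed function of $X_j$, and (A3–4) hold with the empty graph. It suffices to prove the bound when the $\Theta_j$ themselves are observed.

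Let $t$ be uniform on the $d$-torus. For each $\nu\le d$, assign $y_j=t_\nu$ to $\lfloor m/(2d+1)\rfloor$ factors and $y_j=t_\nu+\pi/2$ to as many others. Call these the *base* factors. The remaining set $J$ has $|J|\ge m/(2d+1)$. For $j\in J$, put $y_j=\psi_j(t)$, where $\|\psi_j\|_{C^\beta}\le1$. This defines an embedding $x_\psi(t)$ with image $\mathcal M_\psi$.

The base factors give $\|x_\psi(t)-x_{\psi'}(t')\|\ge c\,\mathrm{dist}(t,t')$. Thus (A1–2) hold when $\Lambda\ge\Lambda_0(d,\beta)$. Since $x_{\psi'}$ is Lipschitz, it also follows that $\|x_\psi(t)-x_{\psi'}(t)\|\le C\|x_\psi(t)-x_{\psi'}(t')\|$ for all $t,t'$. Hence
$$\mathrm{Haus}(\mathcal M_\psi,\mathcal M_{\psi'})\ge c\sup_t\Big(\frac1m\sum_{j\in J}|\psi_j(t)-\psi'_j(t)|^2\Big)^{1/2}.\tag{13}$$

Let $p(\vartheta\mid t)$ be the joint density of the base angles. Let $\widehat p_\kappa(\vartheta)$, $\kappa\in\mathbb Z^d$, be its Fourier coefficients in $t$.

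**Lemma D.1.** *We have $\int|\widehat p_\kappa|\,d\vartheta\le e^{-\kappa_1^2/(2m)}$, and $\widehat p_\kappa=0$ when $|\kappa_1|>m$.*

*Proof.* In $t_1$, the density is a trigonometric polynomial of degree at most $m$. This gives the second claim.

For $|v|\le1$, the real part of $\pi(\vartheta\mid y+\mathrm iv)$ is at least $1/5$ and has integral $1$. Its imaginary part has mean square $\sinh^2(v)/8$. Using $|A+\mathrm iA'|\le A+A'^2/(2A)$ for $A>0$, we obtain
$$\int|\pi(\vartheta\mid y+\mathrm iv)|\,d\vartheta\le1+\tfrac5{16}\sinh^2v\le e^{v^2/2}.$$
Shifting the contour in $t_1$ gives $\int|\widehat p_\kappa|\le e^{-|\kappa_1|v+mv^2/2}$ for $0\le v\le1$. Take $v=|\kappa_1|/m$. ∎

Below, $N$ is a positive integer and $\delta=c_4N^{-\beta}$, with $c_4$ a small constant.

### D.2 Two Hypotheses

Take $\psi_j=\delta\sin(Nt_1)$ for all $j\in J$, or its negative for all $j\in J$. Let $P_\pm$ be the resulting laws of one observation. By (13), the two manifolds are at distance at least $c\delta$.

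The difference between the two conditional densities of $(\Theta_j)_{j\in J}$ changes sign under $t_1\mapsto t_1+\pi/N$. Its frequencies in $t_1$ are therefore odd multiples of $N$, and each Fourier coefficient has $L^1$ norm at most $2$. Lemma D.1 gives
$$\|P_+-P_-\|_1\le2\sum_{l\in\mathbb Z\text{ odd}}e^{-l^2N^2/(2m)},$$
and $P_+=P_-$ when $N>m$. The case $N=m+1$ completes Corollary 2.

For $N=\min\{m+1,\lceil\sqrt{2m\log(8n)}\rceil\}$, the total variation distance between the $n$-fold products is at most $1/2$. Le Cam's two-point bound shows that the minimax risk is at least
$$c\max\{m^{-\beta},\ (m\log(8n))^{-\beta/2}\}.\tag{14}$$

### D.3 One Sign for Each Factor

Define
$$\Phi(t)=\cos(2Nt_1)\prod_{\nu=1}^d\frac1{2N+1}\sum_{|l|\le N}e^{\mathrm ilt_\nu}.$$
Then $\Phi(0)=1$, $|\Phi|\le1$, $\int\Phi^2\le N^{-d}$ and $\|\Phi\|_{C^\beta}\le CN^\beta$. All its frequencies satisfy $|\kappa_1|\ge N$. For $\sigma\in\{\pm1\}^J$, take $\psi_j=\sigma_j\delta\Phi$.

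Given an estimator, let $\widehat\sigma$ index the manifold in this family that is closest to it. By (13), the loss is at least $c\delta$ times the fraction of wrong signs in $\widehat\sigma$. Let $\chi^2$ be the largest chi-squared divergence between two single-observation laws that differ in one sign. If $n\chi^2$ is a small enough constant, then under the uniform prior each sign is wrong with probability at least $1/4$. The minimax risk is then at least $c\delta$. This is Assouad's argument.

To bound $\chi^2$, note that $\pi\ge1/2$ and $\pi(\vartheta\mid y)-\pi(\vartheta\mid-y)=\sin\vartheta\sin y$. Write $\Theta_{-j}$ for all angles except the $j$th. A change in the $j$th sign then has divergence
$$\chi^2\le\mathbb E\Big[\big(\mathbb E[\sin(\delta\Phi(t))\mid\Theta_{-j}]\big)^2\Big]\le\delta^2N^{-d}.\tag{15}$$
The choice $N=\lceil n^{1/(2\beta+d)}\rceil$ proves the lower bound $cn^{-\beta/(2\beta+d)}$.

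We next improve (15) when $m\delta^2\le1$. Let $q(\vartheta'\mid t)$ be the density of the angles in $J\setminus\{j\}$, and let $q_0(\vartheta')$ be that density when $\psi=0$. Since $\int\pi(\cdot\mid0)^2/\pi(\cdot\mid y)\le1+y^2/2$, we have $\int q_0^2/q\,d\vartheta'\le1+m\delta^2$ for every $t$. Now
$$\mathbb E\big[(\mathbb E[\Phi\mid\Theta_{-j}])^2\big]\le2\iint\frac{\big(\int\Phi p\,(q-q_0)\,dt\big)^2}{\int pq\,dt}\,d\vartheta\,d\vartheta'+2\iint\frac{q_0^2\big(\int\Phi p\,dt\big)^2}{\int pq\,dt}\,d\vartheta\,d\vartheta' .$$
By Cauchy–Schwarz, the first term is at most $2m\delta^2N^{-d}$. For the second, use $(\int p\,dt)^2\le\int pq\,dt\int p/q\,dt$ and integrate over $\vartheta'$. This bounds it by $4\mathcal Q(\Phi)$, where
$$\mathcal Q(\Phi)=\int\frac{|\int\Phi p\,dt|^2}{\widehat p_0}\,d\vartheta .$$

Translating $t$ amounts to translating the base angles, so the Hermitian form $\mathcal Q$ is translation invariant. It is therefore diagonal in the Fourier basis. Its eigenvalues satisfy $\int|\widehat p_\kappa|^2/\widehat p_0\le\int|\widehat p_\kappa|$, and Lemma D.1 gives $\mathcal Q(\Phi)\le N^{-d}e^{-N^2/(2m)}$. Since $|\sin(\delta\Phi)-\delta\Phi|\le\delta^3|\Phi|$, we conclude that
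$$\chi^2\le C\delta^2N^{-d}\big(e^{-N^2/(2m)}+m\delta^2\big).$$

Suppose that $\lambda\le\log m$, and take $N=\lceil\sqrt{2m\lambda}\rceil$. Then $m\delta^2\le m^{1-\beta}\le e^{-\lambda}$ and $n\delta^2N^{-d}\le c_4^2e^\lambda$. Thus $n\chi^2\le Cc_4^2$, and the minimax risk is at least $c(m\lambda)^{-\beta/2}$.

If instead $\lambda>\log m$, then $\log(8n)\le C\lambda$, and (14) gives the same bound. Each of the three terms of $h_{n,m}^\beta$ is therefore a lower bound up to a constant. ∎
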